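\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Stable Information Communities Approach Sphere Packings\\ as Producers Become Versatile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which community structures can persist in Marbach's game between producers and consumers of content. Agents are spread uniformly over a sufficiently large flat torus of any dimension $d$. An equilibrium is called stable if it is a local maximum of the potential of the game. We show that on a fixed torus, as producers become almost equally able on all topics, every stable equilibrium approaches a sphere packing: each community concentrates on one topic, and the audiences become disjoint balls of equal radius. In this regime a stable equilibrium with $N\ge1$ communities exists if and only if $N$ such balls fit into the torus. Hence the limiting fraction of consumers that can be served is at most the sphere packing density of $\mathbb R^d$, and this bound is sharp in every dimension. For $d=1,2$, sufficiently slowly decreasing ability, and tori of compatible size, we also determine the structures of maximal welfare exactly. They are tilings by equal intervals and by regular hexagons.
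\end{abstract}

\section{Introduction}

People in a social network form communities to exchange information. A theory of this process should explain what shape the communities take, how many can coexist, and whether everybody finds one.

Marbach~\cite{M} introduced a game in which these questions can be asked precisely. Topics are points of a metric space. Consumers choose where to read, and producers choose where to publish and on what topic. He showed that the circle has Nash equilibria made of equal intervals that cover the population. He asked whether other structures can emerge, and suggested that richer spaces and populations would lead to overlapping and hierarchical communities.

Li, Carrington and Marbach~\cite{LCM} later added stability. For evenly spaced communities on the circle, with piecewise linear interest and constant ability to produce, they found that stability essentially requires some consumers to be left out. They proposed that social exclusion may be the norm. They left general interest and ability functions open, and expressed doubt that a formal analysis is possible.

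In this paper we describe all stable equilibria, in every dimension and for general interest functions, when producers are \emph{versatile}, meaning that their ability varies little across topics. We assume nothing about the number, shape or symmetry of the communities. Agents may divide their time among several communities, and producers may mix topics.

The answer is geometric. Let the unit of length be the distance at which the value of an item to a reader equals the cost of reading it. Then the audiences of a stable equilibrium are nearly disjoint unit balls. Exclusion therefore has a cause that is invisible on the circle: intervals can fill a line, but balls cannot fill a space of dimension two or more. The proof shows that any other equilibrium can be improved by an arbitrarily small random redistribution of the producers, followed by a response of the consumers.

In summary, we make three contributions, all for versatile producers and uniform populations on a torus. We show that every stable equilibrium is close to a sphere packing. We determine exactly which numbers of communities can be stable, and obtain a sharp bound on social exclusion in every dimension. Finally, in dimensions one and two we find the exact welfare optimum on compatible tori, with a versatility threshold that does not depend on the size of the torus.

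Section~\ref{s:related} reviews earlier work. Sections~\ref{s:content}--\ref{s:nash} define the model, and Section~\ref{s:results} states and discusses the results. The proofs are in the appendix.

\section{Related Work}\label{s:related}

The model is due to Marbach~\cite{M}, who also observed that producers and consumers receive the same total utility. He treated finite populations on the circle in~\cite{M2}. Carrington and Marbach~\cite{CM} constructed equilibria with gaps between the audiences.

The closest work is~\cite{LCM}. It takes the evenly spaced equilibria of~\cite{CM} and tests them with a differential equation for the boundary between two adjacent communities. Our assumptions include the interest and ability functions used there. Our definition of stability is different, because it has to apply to structures with no regular boundaries. We use local maxima of the potential, a standard refinement for potential games~\cite{MS,Sa}.

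In spatial economics, Mills and Lav~\cite{ML} argued that market areas need not fill the plane, and Bollob\'as and Stern~\cite{BS} proved that hexagonal market areas are optimal. In those models a supplier is a point. Here both sides are populations, the value of a community to each side grows with the size of the other, and concentration on a single topic has to be proved.

Our exact result uses the Voronoi cell method of Fejes T\'oth~\cite{FT}, and separates nearly perfect cells from defects as in the crystallization proofs of~\cite{Th,BPT}. The redistribution of producers in Lemma~\ref{l:move} adapts Moser's method of changing a density by a flow~\cite{Mo}.

\section{Content Production and Consumption}\label{s:content}

The content space is a flat torus $\R=\mathbb R^d/\Lambda$ with distance $\|x-y\|$. We write $D(x,r)$ for a ball, $D_r=D(0,r)$, and $|A|$ for volume. Consumers and producers both have density one on $\R$.

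Consumer $z$ likes an item on topic $x$ with probability $f(\|x-z\|)$. An item on topic $x$ made by producer $y$ is relevant with probability $g(\sqrt\eta\,\|x-y\|)$, where $\eta\ge0$. Reading an item costs $c>0$. The value of the item is thus
\[
\Pi(x,y,z)=g(\sqrt\eta\,\|x-y\|)\,f(\|x-z\|)-c .
\]
Small $\eta$ means versatile producers, and $\eta=0$ is the case of constant ability considered in~\cite{CM,LCM}.

\begin{assumption}\label{a:fg}
The functions $f,g:[0,\infty)\to[0,1]$ are non-increasing and Lipschitz. The function $f$ is $C^2$ near $1$, with $f(1)=c$ and $f'(1)<0$. The function $g$ is $C^2$ near $0$, with $g(0)=1$, $g'(0)=0$ and $g''(0)=-2$.
\end{assumption}

The numerical values are normalizations. Gaussian, exponential and truncated linear functions $f$ are all allowed. We put
\[
K(x)=f(\|x\|)-c,\qquad \Phi_0=\int_{D_1}K .
\]
The function $K$ is positive inside the unit ball and negative outside it.

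\begin{assumption}\label{a:R}
Every nonzero vector of $\Lambda$ has length at least $10$, and $\int_\R K<0$.
\end{assumption}

The second condition says that it does not pay to send an item to everybody. Both conditions hold once the shortest vector of $\Lambda$ is long enough.

\section{Information Communities}

A community $i$ is a pair $(\alpha_i,\beta_i)$. Its \emph{audience} $\alpha_i(z)\in[0,1]$ is the fraction of time that consumer $z$ spends in it. The measure $\beta_i(dx|y)$ is the rate at which producer $y$ publishes on topic $x$ in it. The utility rates that the community offers to a producer and to a consumer are
\[
u_i(x,y)=\int\Pi(x,y,z)\,\alpha_i(z)\,dz,\qquad
v_i(z)=\iint\Pi(x,y,z)\,\beta_i(dx|y)\,dy .
\]
Let $a_i=\int\alpha_i$ and $b_i=\int\beta_i(\R|y)\,dy$. The community is \emph{active} if $a_ib_i>0$.

\section{Community Structure and Stable Equilibria}\label{s:nash}

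A \emph{community structure} is a finite family of communities, of any size, with $\sum_i\alpha_i(z)\le1$ and $\sum_i\beta_i(\R|y)\le1$. This normalizes the two budgets of~\cite{M} to one. Unused time earns zero. Statements about agents are understood up to null sets.

The best utilities available to the agents are
\[
u(y)=\max\{0,\max_{i,x}u_i(x,y)\},\qquad v(z)=\max\{0,\max_iv_i(z)\}.
\]
A structure is a \emph{Nash equilibrium} if all agents obtain these utilities. Consumer $z$ is then \emph{served} if $v(z)>0$, and \emph{excluded} otherwise.

The \emph{welfare} of a structure is
\[
W=\sum_i\int\alpha_iv_i\,dz=\sum_i\iint u_i(x,y)\,\beta_i(dx|y)\,dy .
\]
If agents on one side change their behavior, $W$ changes by exactly their total gain. So $W$ is a potential for the game.

The distance between two structures is
$\sum_i\big(\|\alpha_i-\alpha_i'\|_1+\|\beta_i(\R|\cdot)-\beta_i'(\R|\cdot)\|_1\big)$,
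where empty communities are added as needed. It measures how much membership has changed.

\begin{definition}
A community structure is \emph{stable} if, for some $\delta>0$, no structure within distance $\delta$ has larger welfare.
\end{definition}

A stable structure is a Nash equilibrium, since otherwise one side could shift a small fraction of its time to best responses. An unstable equilibrium has arbitrarily close neighbors of larger potential, and no process that keeps $W$ non-decreasing can bring these back to it.

\section{Results}\label{s:results}

Let $N(\R)$ be the largest number of disjoint open unit balls in $\R$.

\subsection{Structure of Stable Equilibria}

Our main result describes every stable equilibrium.

\begin{prop}\label{p:main}
Let Assumptions~\ref{a:fg} and~\ref{a:R} hold, and let $\varepsilon>0$. There is an $\eta_0>0$, depending only on $\varepsilon,f,g,c$ and $\R$, such that the following holds for $0\le\eta\le\eta_0$. Every stable equilibrium has $N$ active communities, where $1\le N\le N(\R)$, and there are topics $x_1,\dots,x_N$ such that
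\begin{enumerate}
\item[(a)] $\|x_i-x_j\|\ge2-\varepsilon$ for $i\ne j$;
\item[(b)] all content of community $i$ lies in $D(x_i,\varepsilon)$;
\item[(c)] $\alpha_i=1$ on $D(x_i,1-\varepsilon)$, and $\alpha_i=0$ outside $D(x_i,1+\varepsilon)$;
\item[(d)] every producer has utility at least $\Phi_0-\varepsilon$;
\item[(e)] no consumer belongs to two active communities, and if $\eta>0$ no producer does.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:main}. The threshold $\eta_0$ depends neither on the number of communities nor on the radius $\delta$ in the definition of stability.

No producer can earn more than $\Phi_0$. So (d) also says that every stable equilibrium has nearly the largest possible welfare.

\subsection{Number of Communities and Social Exclusion}

The bound on $N$ in Proposition~\ref{p:main} is the only restriction on the number of communities.

\begin{prop}\label{p:exist}
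Let Assumptions~\ref{a:fg} and~\ref{a:R} hold. For all sufficiently small $\eta\ge0$, a stable equilibrium with exactly $N$ active communities exists if and only if $1\le N\le N(\R)$.
\end{prop}

Let $\Delta_d$ be the largest density of a packing of equal balls in $\mathbb R^d$.

\begin{cor}\label{c:excl}
Under Assumptions~\ref{a:fg} and~\ref{a:R}, the supremum over stable equilibria of the fraction of consumers served tends to $N(\R)|D_1|/|\R|$ as $\eta\to0$. The supremum of this limit over all such tori of dimension $d$ is $\Delta_d$.
\end{cor}

Both statements are proved in Appendix~\ref{app:exist}. The known values of $\Delta_d$~\cite{FT,Ha,Vi,CKMRV} give the following sharp bounds on exclusion in the limit $\eta\to0$.
\begin{center}
\begin{tabular}{l|ccccc}
$d$&1&2&3&8&24\\\hline
$\Delta_d$&1&$\pi/\sqrt{12}$&$\pi/\sqrt{18}$&$\pi^4/384$&$\pi^{12}/12!$\\
$1-\Delta_d$, rounded down&0&9.3\%&25.9\%&74.6\%&99.8\%
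\end{tabular}
\end{center}
For large $d$ we have $\Delta_d\le2^{-(0.599+o(1))d}$ by~\cite{KL}. These bounds do not depend on $f$, $g$ or $c$.

\subsection{Optimal Community Structure}

In low dimensions we can identify the best equilibrium exactly. Let $H_p$ be the interval $[-p,p]$ if $d=1$, and the regular hexagon with center $0$ and inradius $p$ if $d=2$.

\begin{prop}\label{p:hex}
Let $d\in\{1,2\}$ and let Assumption~\ref{a:fg} hold. There is an $\eta_1>0$, depending only on $f,g,c$, with the following property. For $0<\eta\le\eta_1$ there are numbers $p,w$ and a community $C^*$, which has producer set $H_p$ and all the symmetries of $H_p$, such that
\begin{enumerate}
\item[(a)] on every torus whose nonzero lattice vectors have length at least $10$, every structure satisfies $W\le w|\R|$;
\item[(b)] equality holds if and only if the active communities are congruent copies of $C^*$ whose producer sets tile $\R$;
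\item[(c)] for $d=1$ the audience of $C^*$ is all of $H_p$, and every consumer in such a tiling is served;
\item[(d)] as $\eta\to0$ we have $p\to1$, and for $d=2$ the fraction of consumers served tends to $\pi/\sqrt{12}$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:hex}. On any such torus that can be tiled by copies of $H_p$, however large, the structures in (b) are the only maximizers of welfare. In particular they are stable equilibria.

\subsection{Discussion}

The equilibria constructed in~\cite{M} use intervals of length less than one in our units. By Proposition~\ref{p:main} they are unstable for small $\eta$, since stable audiences have length close to two. Still, Proposition~\ref{p:hex} shows that equal covering intervals of the right length are exactly what welfare selects on compatible circles.

This refines the conclusion of~\cite{LCM} in two ways. On the circle, stability is compatible with serving everybody. For $d\ge2$ and small $\eta$, every stable equilibrium excludes a positive fraction of the consumers. The excluded consumers do not start communities of their own because a small audience cannot attract producers who already reach a full ball.

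Finally, part (e) of Proposition~\ref{p:main} shows that higher dimension alone creates neither overlapping nor nested communities in this regime.

\section{Conclusions}

For versatile producers and uniform populations, the stable equilibria of the community game are governed by the sphere packing problem. It fixes the shape of the audiences, the possible numbers of communities, and the least amount of exclusion. Our results do not cover strongly specialized producers or non-uniform populations. We also do not know whether the threshold in Proposition~\ref{p:main} can be made independent of the torus for the bound on exclusion.

\appendix

\section{Nearly Optimal Audiences}

In the appendices $C$ and $\gamma$ denote large and small positive constants that may change from line to line. The terms $o(1)$ and $o(\eta)$ refer to $\eta\to0$ and are uniform over the structures considered.

For an audience $\alpha$, define
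\[
\Phi_\alpha(x)=\int K(x-z)\alpha(z)\,dz,\qquad P_\alpha=\Phi_\alpha+c\int\alpha,\qquad
\ell(\alpha)=\Phi_0-\max\Phi_\alpha .
\]
We call $\ell(\alpha)$ the \emph{loss} of $\alpha$, and a maximizer $x_\alpha$ of $\Phi_\alpha$ a \emph{center}. Let $P_0=\Phi_0+c|D_1|$.

Write $g(\sqrt\eta\|x\|)=1-\eta h(x)$. On bounded subsets of $\mathbb R^d$, the function $h$ tends to $|x|^2$ in $C^2$. The audience $\alpha$ offers a producer the utility
\[
u_\alpha(x,y)=\Phi_\alpha(x)-\eta h(x-y)P_\alpha(x),\qquad u_\alpha(y)=\max_xu_\alpha(x,y).
\]

\begin{lemma}\label{l:ball}
\begin{enumerate}
\item[(a)] If $\Phi_\alpha(x)\to\Phi_0$, then $\|\alpha-\one_{D(x,1)}\|_1\to0$. Two such points for the same audience are $o(1)$ apart. Such points for audiences with $\alpha+\alpha'\le1$ are at least $2-o(1)$ apart.
\item[(b)] If $\ell(\alpha)=O(\eta)$ and $\|y-x_\alpha\|$ is bounded, then the best topics for $y$ are within $o(1)$ of $x_\alpha$, and
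\[
u_\alpha(y)=\Phi_0-\ell(\alpha)-\eta P_0\|y-x_\alpha\|^2+o(\eta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{e:loss}
\Phi_0-\Phi_\alpha(x)=\int|K(x-z)|\,|\alpha(z)-\one_{D(x,1)}(z)|\,dz ,
\end{equation}
and $|K|$ is bounded below outside any neighborhood of the unit sphere. This gives (a).

In (b), the topic $x_\alpha$ gives the lower bound. A best topic $x$ then has $\Phi_\alpha(x)\ge\Phi_0-O(\eta)$. By (a), $x=x_\alpha+o(1)$ and $P_\alpha(x)=P_0+o(1)$, which gives the upper bound.
\end{proof}

\section{Proof of Proposition~\ref{p:main}}\label{app:main}

Here constants may depend on $\R$. For $b_i>0$ let $\mu_i=b_i^{-1}\int\beta_i(\cdot|y)\,dy$ be the distribution of topics in community $i$. All estimates are measured against
\[
M=\sum_ia_ib_i .
\]
A stable structure has $M>0$. Otherwise $W=0$, and moving the agents of a small ball into a new community would raise $W$.

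We first show that the supply of content can be changed by relative order $t$ at a cost $O(\eta Mt^2)$. We then bound from below what consumers gain by responding.

\subsection{Redistributing the Producers}

\begin{lemma}\label{l:move}
Consider a Nash equilibrium with $\eta$ small. Let $\varphi_i:\R\to[-1,1]$ be measurable, and zero if $i$ is inactive. Put $s_i=\iint|\varphi_i(x)|\beta_i(dx|y)\,dy$. For all signs $\epsilon_i=\pm1$ and small $t>0$ there are production rates $\beta^t$, whose distance from $\beta$ tends to zero with $t$, such that
\[
W(\alpha,\beta^t)\ge W(\alpha,\beta)-C\eta Mt^2 .
\]
Moreover, for every $i$ with $a_i>0$, the new consumer utility satisfies
\begin{equation}\label{e:vt}
(1+t\bar\psi)\,v_i^t=v_i+t\xi_i+o(t),\qquad
\xi_i=\epsilon_i\iint\varphi_i\Pi\,\beta_i(dx|y)\,dy+\sum_j\epsilon_je_{ij},
\end{equation}
uniformly in $z$ as $t\to0$. Here $\bar\psi\in[-1,1]$ does not depend on $i$ or $z$. The functions $e_{ij}(z)$ do not depend on the signs, and $|e_{ij}|\le C\eta s_j$.
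\end{lemma}

\begin{proof}
Use coordinates $y_k\in\mathbb R/\mathbb Z$ along a basis $e_1,\dots,e_d$ of $\Lambda$. Let
\[
\psi_0(y)=\sum_i\epsilon_i\int\varphi_i(x)\beta_i(dx|y).
\]
Let $\psi_k$ be its average over the first $k$ coordinates, and let $\bar\psi=\psi_d$. The function
$X_k=\int_0^{y_k}(\psi_{k-1}-\psi_k)\,dy_k$
is periodic, and $|X_k|,|\partial_kX_k|\le2$. It is linear in the signs, and the coefficient of $\epsilon_j$ has $L^1$ norm at most $Cs_j$.

Put $\theta=td/(1+t\bar\psi)$ and $S_k(y)=y+\theta X_k(y)e_k$. The map $S_k$ is a bijection of each circle in direction $e_k$, with Jacobian $J_k=1+\theta\partial_kX_k$, and
\begin{equation}\label{e:jac}
\frac1d\sum_kJ_k=\frac{1+t\psi_0}{1+t\bar\psi}.
\end{equation}
For each $k$, let the producer at $S_k(y)$ spend a fraction $1/d$ of its effort on the strategy
\[
\frac{1+t\epsilon_i\varphi_i(x)}{1+t\psi_0(y)}\,\beta_i(dx|y).
\]
Summed over $i$, this strategy has mass at most one, so it defines feasible rates $\beta^t$. The memberships converge in $L^1$, since $S_k$ tends to the identity and $J_k$ tends to one uniformly.

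Consider a point $y$ where the Lipschitz function $u$ is differentiable, and a pair $(i,x)$ used by $y$. For each lift of $x$ nearest to $y$, the utility of $(i,x)$ computed from that lift touches $u$ from below at $y$. It is a $C^2$ function of the producer's position, with first and second derivatives $O(\eta a_i)$. Its gradient at $y$ must equal $\nabla u(y)$. The same holds for unused time, with $a_i=0$.

Put $a(y)=\sum_ia_i\beta_i(\R|y)$, so that $\int a=M$. It follows that $|\nabla u(y)|\le C\eta a(y)$, and that the strategy above earns at least
\[
u(y)+\theta X_k\partial_ku(y)-C\eta a(y)t^2
\]
at $S_k(y)$. Since $\int\partial_k(uX_k)=0$, we have
\[
\int(u+\theta X_k\partial_ku)J_k=\int u+\theta^2\int X_k\,\partial_kX_k\,\partial_ku\ge W-C\eta Mt^2 .
\]
This proves the welfare bound.

If $a_i>0$, a topic used in $i$ has $P_{\alpha_i}(x)>0$. The equality of gradients just noted then shows that $\Pi(x,\cdot,z)$ is differentiable at $y$. In the integral defining $v_i^t$, expand $\Pi(x,S_ky,z)$ around $y$ and use dominated convergence. By \eqref{e:jac}, the term of order zero contributes $v_i+t\epsilon_i\iint\varphi_i\Pi\beta_i$ to $(1+t\bar\psi)v_i^t$. The rest is $t\sum_k\iint X_k\,\partial_{y_k}\Pi\,\beta_i+o(t)$. As $\partial_{y_k}\Pi=O(\eta)$, this gives \eqref{e:vt}.
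\end{proof}

\subsection{Response of the Consumers}

The next lemma concerns utilities along a line. Its constants do not depend on the number of functions or on the ratios between their sizes.

\begin{lemma}\label{l:line}
Consider finitely many functions $v_j=p_j+q_j$ on $I=(-2\rho,2\rho)$. Assume that $p_j$ is $C^2$ with $|p_j'|,|p_j''|\le Lb_j$, and that $q_j$ is $Ls_j$-Lipschitz. Call $j$ a winner at $z$ if $v_j(z)=\max_kv_k(z)$, and let $b(z)$ be the least $b_j$ of a winner.

Let $Z$ be the set of points with at least two winners, at least one of which has $s_j>0$. For $\zeta\in Z$ put
\[
\sigma(\zeta)=\max s_j,\qquad r(\zeta)=\sigma(\zeta)+\max p_j'(\zeta)-\min p_j'(\zeta),
\]
where $j$ runs over the winners at $\zeta$. There is a constant $C=C(L,\rho)$ such that, for $0<\lambda\le1/C$,
\[
\sum_{\zeta\in Z}\frac{\sigma^2}{r}\ \ge\ \lambda\sum_{\zeta\in Z\cap[-\rho,\rho]}\sigma-C\lambda^2\int_Ib .
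\]
\end{lemma}

\begin{proof}
If $Z$ is infinite, so is the left side. Assume that $Z$ is finite. On each component of $I\setminus Z$, either one index with $s_j>0$ is the only winner throughout, or all winners have $s_j=0$.

Let $m(z)=p_j'(z)$ for a winner $j$. This is well defined almost everywhere, and $|m|\le Lb$. On each component, $dm\ge-Lb\,dz$ as measures. This is clear in the first case. In the second case $\max v_j$ is a maximum of $C^2$ functions. Its second derivative has a nonnegative singular part, and its density equals $p_j''$ almost everywhere where $j$ wins.

Near $\zeta\in Z$, every winner is also a winner at $\zeta$. Comparing increments gives $m(\zeta+)\ge\max p_j'(\zeta)-2L\sigma$ and $m(\zeta-)\le\min p_j'(\zeta)+2L\sigma$. So $m$ jumps by at least $r-C\sigma$ at $\zeta$.

Choose continuity points $z_-<-\rho$ and $z_+>\rho$ of $m$, outside $Z$, at which $|m|\le C\int_Ib$. Summing over $Z\cap(z_-,z_+)$ we obtain
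\[
\sum r\le C\sum\sigma+C\int_Ib .
\]
Now sum the inequality $\sigma^2/r\ge2\lambda\sigma-\lambda^2r$ over the same points.
\end{proof}

Let $\kappa>0$ be so small that $K$ is $C^2$ on $\{|K|\le2\kappa\}$. Let $Q=Q(z_0)$ be the cube with center $z_0$ and side $2\rho$. We choose $\rho=\rho(\kappa)$ so that each function $K(x-\cdot)$ varies by at most $\kappa/4$ on the doubled cube $2Q$.

\begin{lemma}\label{l:bdry}
For each such $\kappa$ and all sufficiently small $\eta$, every stable equilibrium satisfies
\[
\sum_{i\ \mathrm{active}}b_i\,\mu_i\{x:|K(x-z_0)|>\kappa\}\int_Q\alpha_i\int_Q(1-\alpha_i)\le C_\kappa\sqrt\eta\,M,
\qquad z_0\in\R .
\]
\end{lemma}

\begin{proof}
Constants here may depend on $\kappa$. For active $i$, let $\varphi_i(x)$ be the sign of $K(x-z_0)$ where $|K(x-z_0)|>\kappa$, and zero elsewhere. Apply Lemma~\ref{l:move} with independent fair signs. Then $s_i=b_i\mu_i\{|K(\cdot-z_0)|>\kappa\}$.

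The options we offer to consumers are the communities with $a_i>0$ and the option $0$ of staying out, for which $v_0=\xi_0=b_0=s_0=0$. On $2Q$, for small $\eta$, the coefficient of $\epsilon_i$ in $\xi_i-\xi_j$ is at least $\kappa s_i/2-C\eta s_i\ge\kappa s_i/4$ whenever $j\ne i$. Each $\xi_j$ has mean zero, so
\[
\E\max(\xi_i,\xi_j)=\tfrac12\E|\xi_i-\xi_j|\ge\tfrac\kappa8\max(s_i,s_j).
\]
Let $R^t=\max_jv_j^t-\sum_j\alpha_jv_j^t\ge0$ be the gain of a consumer who switches to a best option. By \eqref{e:vt} and $\sum_j\alpha_jv_j=v$, for any $i\ne j$ we have
\begin{equation}\label{e:regret}
2\E R^t\ge\tfrac\kappa8\,t\max(s_i,s_j)-\max(v-v_i,v-v_j)-o(t)\qquad\text{on }2Q .
\end{equation}
If the consumers in a set $E$ switch, welfare rises by $\int_ER^t$. By stability and Lemma~\ref{l:move},
\begin{equation}\label{e:stab}
\int_E\E R^t\le C\eta Mt^2
\end{equation}
for all small $t$ and all sets $E$ of measure at most $\delta/4$.

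Let $Z\subset2Q$ be the closed set where at least two options are best, at least one of them with $s_i>0$. On $Z$ the right side of \eqref{e:regret} is of order $t$, so \eqref{e:stab} forces $|Z|=0$. In particular $\alpha_i\in\{0,1\}$ on $Q$ when $s_i>0$. Let $E$ be an open neighborhood of $Z$ of small measure.

Restrict to a line parallel to an edge of $Q$. Split $v_j=p_j+q_j$, where $p_j$ comes from the topics with $|K(x-z_0)|\le\kappa$. The hypotheses of Lemma~\ref{l:line} hold. Near $\zeta\in Z$, each winner $j$ at $\zeta$ satisfies $v-v_j\le Cr(\zeta)|z-\zeta|$. By \eqref{e:regret}, $\E R^t\ge\gamma t\sigma$ on an interval of length $\gamma t\sigma/r$ around $\zeta$. So on almost every line
\[
\liminf_{t\to0}\,t^{-2}\int_{E\cap\text{line}}\E R^t\ge\gamma\sum_\zeta\sigma^2/r .
\]
Integrate over the lines, using Fatou's lemma and \eqref{e:stab}. This shows that almost every line meets $Z$ in finitely many points of the open cube $2Q$. Since $b(z)\le\sum_j\alpha_j(z)b_j$, Lemma~\ref{l:line} also gives
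\[
\int_{\text{lines}}\ \sum_{\zeta\in Z\cap Q}\sigma(\zeta)\le C(\eta/\lambda+\lambda)M .
\]
Take $\lambda=\sqrt\eta$, or let $\lambda\to0$ if $\eta=0$.

Suppose that $s_i>0$ and that $\alpha_i$ is not constant on the part of a line inside $Q$. Then $i$ is the only winner on a component of the line minus $Z$ that has an endpoint $\zeta\in Q$, and $\sigma(\zeta)\ge s_i$. Each $\zeta$ is an endpoint of only two components. Hence
\[
\sum_is_i\,\big|\{\text{lines on which $\alpha_i$ is not constant in }Q\}\big|\le C\sqrt\eta\,M .
\]
Finally, $2\int_Q\alpha_i\int_Q(1-\alpha_i)=\int_Q\int_Q|\alpha_i(z)-\alpha_i(z')|\,dz\,dz'$. Changing $z$ into $z'$ one coordinate at a time bounds this by a constant times the measure of such lines, summed over the $d$ directions.
\end{proof}

\subsection{Existence of a Nearly Full Ball}

Lemma~\ref{l:bdry} says nothing about consumers at distance one from all the content of their community. We next show that communities made of such consumers cannot account for most of $M$. For active $i$ let
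\[
m_i=\frac1{a_i}\iint|K(x-z)|\,\mu_i(dx)\,\alpha_i(z)\,dz\in[0,1].
\]

\begin{lemma}\label{l:mass}
For small $\eta$, every Nash equilibrium satisfies $\sum_ia_ib_im_i\ge\gamma M$.
\end{lemma}

\begin{proof}
We claim that for some $\gamma>0$ and all small $\eta$, each active community has $m_i\ge\gamma$ or $\max(K*\mu_i)\ge\gamma$.

Otherwise there is a sequence of communities, with $\eta\to0$, such that $\mu_i\to\mu$ and $\alpha_i/a_i\to\nu$ weakly, $K*\mu\le0$, and $\iint|K|\,d\mu\,d\nu=0$. Every point of $\operatorname{supp}\mu$ is then at distance one from every point of $\operatorname{supp}\nu$. Topics in use maximize $\Phi_{\alpha_i}$ up to $C\eta a_i$, so $\max(K*\nu)=0$.

If $\operatorname{supp}\mu$ had two points, their midpoint would be at distance less than one from all of $\operatorname{supp}\nu$, and $K*\nu$ would be positive there. (All these points lie in a ball of radius two, where distances are Euclidean.) So $\mu$ is a point mass, which contradicts $K*\mu\le0$. This proves the claim.

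If $\max(K*\mu_i)\ge\gamma$, then $v_i\ge\gamma b_i/2$ on a ball of fixed radius. Thus
\[
b_i\le C\int v=CW\le C\sum_ja_jb_jm_j .
\]
Since $\sum_ia_i\le|\R|$, these communities contribute at most $C\sum_ja_jb_jm_j$ to $M$. So do those with $m_i\ge\gamma$.
\end{proof}

\begin{lemma}\label{l:full}
Every stable equilibrium contains a community with loss $o(1)$.
\end{lemma}

\begin{proof}
Suppose that along a sequence of stable equilibria with $\eta\to0$, all losses are at least $\varepsilon>0$. Put
\[
F_\kappa(i)=\frac1{a_i}\int_\R\mu_i\{|K(\cdot-z_0)|>\kappa\}\int_{Q(z_0)}\alpha_i\int_{Q(z_0)}(1-\alpha_i)\ dz_0 .
\]
Pick community $i$ with probability $a_ib_i/M$. By Lemma~\ref{l:mass}, $m_i\ge\gamma/2$ with probability at least $\gamma/2$. By Lemma~\ref{l:bdry}, the mean of $F_\kappa(i)$ tends to zero for each $\kappa$. A diagonal argument gives a sequence of communities with $m_i\ge\gamma/2$ and $F_{1/k}(i)\to0$ for every large integer $k$.

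Pass to weak limits $\mu_i\to\mu$ and $\alpha_i/a_i\to\nu$, and to a weak$^*$ limit $\alpha_i\to\alpha$. Let
\[
\Sigma=\{z:\|z-x\|=1\text{ for all }x\in\operatorname{supp}\mu\}.
\]
If $z\notin\Sigma$ and $\kappa$ is small, then $\mu\{|K(\cdot-z_0)|>\kappa\}>0$ for all $z_0$ near $z$.

Suppose first that $\alpha=0$. Since $\iint|K|\,d\mu\,d\nu>0$, some $z\in\operatorname{supp}\nu$ lies outside $\Sigma$. Also $\int_Q(1-\alpha_i)\to|Q|$. Fatou's lemma gives $\liminf F_\kappa(i)>0$, a contradiction.

So $\alpha\ne0$. Fatou's lemma now shows that near each point outside $\Sigma$, the function $\alpha$ is identically $0$ or identically $1$. The set $\Sigma$ is null. Producers have nonnegative utility, and therefore
\begin{equation}\label{e:range}
0\le\int\Phi_\alpha\,d\mu\le\Phi_0-\varepsilon .
\end{equation}

If $\mu$ is not a point mass, $\Sigma$ lies in the intersection of two distinct unit spheres, so $\R\setminus\Sigma$ is connected. Then $\alpha=1$ and $\Phi_\alpha=\int_\R K<0$. If $\mu=\delta_x$, then $\alpha$ is the indicator of $D(x,1)$, of its complement, or of $\R$. So $\Phi_\alpha(x)$ equals $\Phi_0$ or is negative. Every case contradicts \eqref{e:range}.
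\end{proof}

\subsection{Completion of the Proof}

The community of Lemma~\ref{l:full} offers every producer $\Phi_0-o(1)$, which is (d). Hence every topic $x$ used in a community $i$ satisfies $\Phi_{\alpha_i}(x)\ge\Phi_0-o(1)$. Let $x_i$ be a center of $\alpha_i$. Lemma~\ref{l:ball}(a) gives (a) and (b). By compactness, (a) with small $\varepsilon$ implies $N\le N(\R)$.

By (b), $v_i/b_i=K(\cdot-x_i)+o(1)$ uniformly, and also in $C^1$ near the unit sphere around $x_i$. Together with (a) this gives (c).

A consumer in two active communities $i,j$ lies within $o(1)$ of the midpoint of $x_i$ and $x_j$, and has $v_i=v_j$. There the two gradients are nonzero and point in nearly opposite directions. So the set of such consumers is null.

Let $\eta>0$. As in Lemma~\ref{l:move}, almost every producer $y$ in community $i$ satisfies $\nabla u(y)=-2\eta P_0(y-\tilde x_i)+o(\eta)$ for some lift $\tilde x_i$ of $x_i$. By (a) this holds for at most one $i$. This proves (e). \qed

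\section{Proof of Proposition~\ref{p:exist} and Corollary~\ref{c:excl}}\label{app:exist}

Necessity is part of Proposition~\ref{p:main}. Let $1\le N\le N(\R)$. If $\eta=0$, take $N$ disjoint unit balls as audiences, divide the producers equally among them, and let them publish at the centers. This attains the largest possible welfare $\Phi_0|\R|$, so it is stable.

Let $\eta>0$. For a finite set $X$ put $q(X)=\int\operatorname{dist}(y,X)^2dy$. Let $q_N$ be its minimum over sets of $N$ points at mutual distance at least two. Let $\mathcal A$ be the set of $N$-tuples of audiences with $\sum\alpha_i\le1$ and all losses at most $\delta_0$. By Lemma~\ref{l:ball}(a) and compactness, we can fix $\delta_0<\Phi_0/4$ so that the centers of any such tuple are at least $3/2$ apart and have $q\ge q_N-|D_{1/2}|/2$. Omitting a center raises $q$ by at least $\frac34|D_{1/2}|$.

The set $\mathcal A$ is weak$^*$ compact, and $\int u$ is weak$^*$ continuous on it. Take a maximizer, and let the producers choose best responses. Comparison with disjoint balls gives
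\[
W\ge\Phi_0|\R|-\eta P_0q_N-o(\eta).
\]
So some loss is $O(\eta)$, and $u\ge\Phi_0-O(\eta)$ everywhere. Thus every community that has producers has loss $O(\eta)$. If $X$ is the set of their centers, Lemma~\ref{l:ball}(b) gives
\[
W\le\Phi_0|\R|-\eta P_0q(X)+o(\eta).
\]
Hence $q(X)\le q_N+o(1)$, and no center is omitted. All $N$ communities are active, with losses $O(\eta)<\delta_0$.

In any sufficiently close structure, the first $N$ audiences still form a tuple in $\mathcal A$. The other audiences are so small that they offer every producer less than the first $N$ do. Its welfare is therefore at most $W$, and the structure is stable.

For the corollary, the proof of Proposition~\ref{p:main} shows that a stable equilibrium with $N$ active communities serves a volume $N|D_1|+o(1)$. A packing of $\R$ lifts to a periodic packing of $\mathbb R^d$, so $N(\R)|D_1|/|\R|\le\Delta_d$. Cutting large cubes out of dense packings gives tori that approach this bound. \qed

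\section{Proof of Proposition~\ref{p:hex}}\label{app:hex}

Here constants do not depend on $\R$. Let $k_d$ be the number of edges of $H_p$, and let $m$ be the mean of $|y|^2$ over $H_1$. Thus $(k_1,m)=(2,1/3)$ and $(k_2,m)=(6,5/9)$. For $d=1$, edges are points and all angles are zero.

\subsection{The Community $C^*$}

Fix $r_0<1/100$ such that $f$ is $C^2$ and $f'<0$ on $[1-5r_0,1+5r_0]$. Call an audience in $\mathbb R^d$ \emph{trimmed} if it equals $1$ on $D_{1-3r_0}$ and $0$ outside $D_{1+3r_0}$. For trimmed audiences,
\begin{equation}\label{e:C2}
\|\Phi_\alpha-\Phi_{\alpha'}\|_{C^2(D_{r_0})}+\|P_\alpha-P_{\alpha'}\|_{C^2(D_{r_0})}\le C\|\alpha-\alpha'\|_1 .
\end{equation}
For the audience $\one_{D_1}$, the Hessian of $\Phi$ at $0$ is $f'(1)\int_{\partial D_1}z\otimes z$, which is negative definite.

Suppose that $\alpha$ is trimmed, $\|\alpha-\one_{D_1}\|_1=o(1)$ and $|y|\le3$. Then $\Phi_\alpha$ and $u_\alpha(\cdot,y)$ are uniformly concave on a fixed neighborhood of $0$ that contains their maximizers. If the center of $\alpha$ is $0$, the best topic for $y$ is unique and of size $O(\eta)$.

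Maximize the mean of $u_\alpha$ over $H_p$, where $|p-1|\le r_0$ and $\alpha$ is trimmed, supported in $H_p$, and invariant under the symmetries of $H_p$. By weak$^*$ compactness a maximizer $(p,\alpha^*)$ exists. Let $w$ be the maximum, and put $H=H_p$ and $u^*=u_{\alpha^*}$.

The competitor $(1,\one_{D_1})$ gives $w\ge\Phi_0-\eta P_0m-o(\eta)$. So $\ell(\alpha^*)=O(\eta)$. By Lemma~\ref{l:ball}(a), symmetry and concavity, the center of $\alpha^*$ is $0$ and $p\ge1-o(1)$. Lemma~\ref{l:ball}(b) gives $w=\Phi_0-\ell(\alpha^*)-\eta P_0mp^2+o(\eta)$. Hence
\begin{equation}\label{e:ref}
p=1+o(1),\qquad\ell(\alpha^*)=o(\eta),\qquad w=\Phi_0-\eta P_0m+o(\eta).
\end{equation}

Let $x^*(y)=O(\eta)$ be the best topic for $y$. The community $C^*$ has audience $\alpha^*$, and each $y\in H$ publishes on $x^*(y)$. Its consumer utility is $v^*(z)=\int_H\Pi(x^*(y),y,z)\,dy$. On $D_3$ we have
\begin{equation}\label{e:uv}
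u^*=\Phi_{\alpha^*}(0)-\eta P_{\alpha^*}(0)h+O(\eta^2),\qquad v^*=|H|K+O(\eta).
\end{equation}
The first estimate holds in $C^1$, by the envelope theorem. The second holds in $C^1$ on the annulus $\big||z|-1\big|\le3r_0$. On that annulus the first two angular derivatives of $v^*$ are $O(\eta)$, because rotating $z$ is the same as rotating $x^*(y)$ the other way.

Let $\Omega=\{v^*>0\}$, whose boundary is within $O(\eta)$ of the unit sphere. With the topics held fixed, $\alpha^*$ must maximize $\int v^*\alpha$. So $\alpha^*=\one_{H\cap\Omega}$.

Next vary $p$, using the audience $H_p\cap\Omega$ and the same topics. Stationarity gives, for an edge $e$ of $H$,
\begin{equation}\label{e:sigma}
\sigma:=\int_ev^*_+=\int_e(w-u^*),\qquad\gamma\eta\le\sigma\le C\eta .
\end{equation}
The bounds follow from \eqref{e:ref}, \eqref{e:uv} and $m<1$. For $d=1$ this says $v^*(p)>0$, which proves (c). Part (d) follows from \eqref{e:ref} and $\alpha^*=\one_{H\cap\Omega}$. A tiling by copies of $C^*$ has welfare $w|\R|$. It remains to prove the upper bound and its equality case.

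\subsection{Perturbations of $C^*$}

Let $\tau>0$ be a small constant. It is chosen before $\eta$, and $C,\gamma$ do not depend on it.

Move the $k$th edge of $H$ to distance $p+\xi_k$ from $0$, and rotate its normal by $\vartheta_k$, where $\sum\vartheta_k=0$. Call the resulting cell $Q$. Let $G_k$ be the integral of $v^*_+$ over the half-space beyond its $k$th edge, and let $G^*$ be the same quantity for $H$.

\begin{lemma}\label{l:cell}
If $|(\xi,\vartheta)|\le\tau$ and all $\xi_k\ge-o(1)$, then
\begin{align}
\int_Q(u^*-w)&\le-\sigma\sum_k\xi_k+C\eta|\xi|^2-\gamma\eta|\vartheta|^2,\label{e:Y}\\
G_k&\ge G^*-\sigma\xi_k+\frac{\sigma}{4\tau}\xi_k^2-o(\eta)\vartheta_k^2 .\label{e:G}
\end{align}
Also $G^*=o(\eta)$ and $|(Q\triangle H)\cap\Omega|\le C|\xi|+o(1)|\vartheta|$.
\end{lemma}

\begin{proof}
At $Q=H$ the integral in \eqref{e:Y} vanishes. Its derivative is $-\sigma$ in each $\xi_k$ by \eqref{e:sigma}, and zero in each $\vartheta_k$ by symmetry. The function $(u^*-w)/\eta$ tends to $-P_0(|y|^2-m)$ in $C^1$, so its integral over $Q$ converges in $C^2$ as a function of $(\xi,\vartheta)$.

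For a hexagon with all edges at distance one,
\[
\int_Q(|y|^2-m)=\sum_k\Big(\frac{\tan^3\chi_k}{6}-\frac{\tan\chi_k}{18}\Big),\qquad
\chi_k=\frac\pi6+\frac{\vartheta_{k+1}-\vartheta_k}2 .
\]
The summand has a positive second derivative at $\pi/6$. Taylor's formula, with Young's inequality for the mixed terms, gives \eqref{e:Y}.

Let $s(r)$ be the integral of $v_+^*$ over the line $z_1=r$ (a point if $d=1$), so that $s(p)=\sigma$. On $\Omega\cap\{z_1\ge1-o(1)\}$ we have $v^*=o(1)$ and $\partial_1v^*\le-\gamma$. So for small $\eta$ and $1-o(1)\le r<r'$,
\[
s(r)\ge\big(1+(r'-r)/\tau\big)s(r').
\]
Thus $s$ is non-increasing, and $|s(r)-\sigma|\ge\sigma|r-p|/(2\tau)$ in the relevant range. Integration gives \eqref{e:G} for $\vartheta_k=0$, and also $G^*=o(\eta)$.

For general $\vartheta_k$, bound $G_k$ from below by integrating $v^*$ over the rotated copy of the cap $\Omega\cap\{z_1>p+\xi_k\}$. The first order term in $\vartheta_k$ vanishes by reflection symmetry. The remainder is $o(\eta)\vartheta_k^2$, since the cap has area $o(1)$. The last claim holds because for $d=2$ the edges meet $\Omega$ in length $o(1)$.
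\end{proof}

\begin{lemma}\label{l:lin}
Let $\alpha$ be trimmed, with center $0$ and loss $O(\eta)$, and let $B\subset D_{1.2}$. Put $\hat a=\|\alpha-\alpha^*\|_1$, $\hat b=|B\triangle H|$, $\omega=|B|/|H|$ and $L=\int(v^*_+-\alpha v^*)$. Then
\[
\int_B(u_\alpha-u^*)\le\omega(k_dG^*-L)+C\eta\hat a\hat b+C\eta^2\hat a^2 .
\]
\end{lemma}

\begin{proof}
Both $\Phi_\alpha$ and $\Phi_{\alpha^*}$ have zero gradient at $0$. By \eqref{e:C2} and $x^*=O(\eta)$, the gradient of $u_\alpha(\cdot,y)$ at $x^*(y)$ is $O(\eta\hat a)$. Uniform concavity gives
\[
u_\alpha(y)-u^*(y)\le\int\Pi(x^*(y),y,z)(\alpha-\alpha^*)(z)\,dz+C\eta^2\hat a^2 .
\]
Since $\Pi(x^*(y),y,z)=K(z)+O(\eta)$, its integral over $y\in B$ is $\omega v^*(z)+O(\eta\hat b)$. The caps beyond the edges of $H$ are disjoint, so $\int v^*(\alpha-\alpha^*)=k_dG^*-L$.
\end{proof}

\subsection{Decomposition of the Welfare}

Take any structure on $\R$, and put $q_0=\Phi_0-1.4\,\eta P_0$. Then $W\le\int\max(q_0,\max_iu_{\alpha_i})$. Discard the communities that offer no producer more than $q_0$. The others have loss $O(\eta)$, and their centers $x_i$ are at least $2-o(1)$ apart. If $u_{\alpha_i}(y)>q_0$, the best topic for $y$ is within $o(1)$ of $x_i$, and $\|y-x_i\|\le\sqrt{1.4}+o(1)<1.2$.

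Set $\alpha_i=1$ on $D(x_i,1-2r_0)$ and $\alpha_i=0$ outside $D(x_i,1+r_0)$. The audiences remain feasible. If $\alpha_i$ changes, $u_{\alpha_i}$ strictly increases on $D(x_i,2)$. Replace $x_i$ by the new center, which is $o(1)$ away. Each audience is now trimmed about $x_i$. Let $\ell_i$ be its loss. Let $B_i\subset D(x_i,1.2)$ be the set where $u_{\alpha_i}$ is largest and exceeds $q_0$, with ties broken by index.

Let $Q_i$ be the Voronoi cell of $x_i$ intersected with $D(x_i,1.2)$. Call distinct $i,j$ \emph{neighbors}, written $i\sim j$, if $\|x_i-x_j\|<2.4$. The number of neighbors is bounded.

If $i$ has exactly $k_d$ neighbors, choose a frame at $x_i$ in which their bisectors, in cyclic order, have parameters $(\xi,\vartheta)$ with $\sum\vartheta_k=0$. Put $t_i=\min(1,|(\xi,\vartheta)|)$. Otherwise choose any frame and put $t_i=1$. Let $U_i,V_i,H_i$ be the copies of $u^*,v^*,H$ in this frame, and define $\hat a_i,\hat b_i,\omega_i,L_i$ as in Lemma~\ref{l:lin}. Then
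\begin{equation}\label{e:dec}
W-w|\R|\le\sum_i(Y_i+Z_i)-S-(w-q_0)\Big|\R\setminus\bigcup_iQ_i\Big| ,
\end{equation}
where $w>q_0$ and
\begin{gather*}
Y_i=\int_{Q_i}\big(\max(U_i,q_0)-w\big),\qquad Z_i=\int_{B_i}(u_{\alpha_i}-U_i),\\
S=\sum_i\int_{Q_i}(U_i-q_0)_+-\sum_i\int_{B_i}(U_i-q_0).
\end{gather*}

\begin{lemma}\label{l:crude}
We have $Z_i=-|B_i|\ell_i+o(\eta)$ and $Y_i\le o(\eta)$. If $t_i\ge\tau$, then $Y_i\le-\gamma_\tau\eta$, where $\gamma_\tau>0$ depends on $\tau$.
\end{lemma}

\begin{proof}
Lemma~\ref{l:ball}(b) and \eqref{e:ref} give the formula for $Z_i$. With $x_i$ as origin, they also give $Y_i=-\eta P_0J(Q_i)+o(\eta)$, where
\[
J(Q)=\int_Q\big(\min(|y|^2,1.4)-m\big)\,dy .
\]
By compactness it suffices to treat centers at mutual distance at least two. We must show that $J\ge0$, with equality only if the neighbors are exactly those of a tiling by $H_1$. This is clear for $d=1$.

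For $d=2$ let $R=2/\sqrt3$. The integrand is positive outside $D_1$, so $J(Q)\ge J(Q\cap D_R)$. The bisectors cut caps from $D_R$ with half-angles $\chi_k\le\pi/6$. The caps have disjoint interiors, because an open disc of radius $R$ cannot contain three centers. So $\sum\chi_k\le\pi$. The integral $I(\chi)$ over a cap satisfies
\[
\frac{I(\chi)}\chi=\int_{-1}^1\int_{R\cos\chi/\cos(s\chi)}^R(r^2-m)\,r\,dr\,ds ,
\]
which is strictly increasing in $\chi$. Hence $\sum I(\chi_k)\le6I(\pi/6)$, and $J(Q)\ge J(H_1)=0$. Equality requires six neighbors at distance two forming a regular hexagon. All other centers are then at distance at least $2\sqrt3$.
\end{proof}

\subsection{Agents Outside Their Voronoi Cell}

For $i\sim j$ let $\delta_j$ be the distance from a point of $Q_i$ to the bisector of $x_i$ and $x_j$. We claim that
\begin{equation}\label{e:refl}
\begin{aligned}
U_i-U_j&\ge\gamma\eta\delta_j-C\eta^2(t_i+t_j)&&\text{on }Q_i\cap D(x_j,1.2),\\
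V_i-V_j&\ge\gamma\delta_j-C\eta(t_i+t_j)&&\text{on }Q_i\cap\{V_j>0\}.
\end{aligned}
\end{equation}
Reflection in the bisector maps the frame of $i$ to the frame of $j$, up to a symmetry of $H$ and a rotation by $O(t_i+t_j)$. By \eqref{e:uv}, this rotation accounts for the error terms. Again by \eqref{e:uv}, $U_i$ and $V_i$ decrease at rates at least $\gamma\eta$ and $\gamma$ along the segment from the point to its mirror image. This proves \eqref{e:refl}.

We use the following fact twice. If $\phi\ge0$ satisfies $|\{\phi\le s\}|\le Cs$ for all $s>0$, and $0\le\psi\le1$, then
\begin{equation}\label{e:bath}
\int\phi\psi\ge\gamma\Big(\int\psi\Big)^2 .
\end{equation}

\emph{Producers.} The default choice of $y\in Q_i$ is $i$ if $U_i(y)>q_0$, and no community otherwise. Let $n_i$ be the measure of the points of $Q_i$ that the sets $B_j$ assign differently. At such a point the integrand of $S$ is either $|U_i-q_0|$ or at least $U_i-U_j$ for some $j\sim i$. Apply \eqref{e:refl} and \eqref{e:bath} with $\phi=\min(|U_i-q_0|/\eta,\min_j\delta_j)$, and then Young's inequality. This gives
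\begin{equation}\label{e:S}
S\ge\gamma\eta\sum_in_i^2-C\eta^3\sum_it_i^2 .
\end{equation}

Put $\bar n_i=n_i+\sum_{j\sim i}n_j$. Call $i$ \emph{regular} if $t_i<\tau$, $\bar n_i<\tau$ and $\ell_i<\tau\eta$. For regular $i$, the cell $Q_i$ is as in Lemma~\ref{l:cell}, and $U_i>q_0$ on it. Hence
\begin{equation}\label{e:b}
\hat b_i\le C(t_i+\bar n_i),\qquad|\omega_i-1|\le C\hat b_i\le\tfrac12 .
\end{equation}
Call $i$ \emph{inner} if it and its neighbors are regular, and \emph{deep} if it and its neighbors are inner.

\emph{Consumers.} Let $i$ be inner. The default choice of $z\in Q_i$ is $i$ if $V_i(z)>0$, and no community otherwise. Let $n_i'$ be the total time that consumers in $Q_i$ spend on other choices. The part of $\sum_k\omega_kL_k$ that lies in $Q_i$ equals
\begin{equation}\label{e:split}
\sum_{j\sim i}\omega_j\int_{Q_i}(V_j)_++\int_{Q_i}\Big(\omega_i(V_i)_+-\sum_k\alpha_k\omega_kV_k\Big).
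\end{equation}
The integral $\int_{Q_i}(V_j)_+$ is the cap integral $G$ of $j$ for its edge facing $i$.

In the last integral, a wrong choice between $i$ and no community contributes $\omega_i|V_i|$. A choice of $j$ where $V_j\le0$ contributes at least $\omega_j|V_j|$. It remains to consider the cap $Q_i\cap\{V_j>0\}$. Put $\Delta=(2-\|x_i-x_j\|)_++\eta$. On the cap $V_j\le C\Delta$, so by \eqref{e:refl} a choice of $j$ contributes at least $\gamma\delta_j-e$, where
\[
e=C\eta(t_i+t_j)+C\Delta(\hat b_i+\hat b_j).
\]
The cap has cross-section $O(\Delta^{(d-1)/2})$. So the integral of $(e-\gamma\delta_j/2)_+$ over it is at most $Ce^2\Delta^{(d-1)/2}$. By \eqref{e:loss} and $\alpha_i+\alpha_j\le1$,
\[
2\tau\eta\ge\ell_i+\ell_j\ge\int\min\big(K(z-x_i),K(z-x_j)\big)_+dz\ge\gamma(\Delta-\eta)^{(d+3)/2}.
\]
Thus $\Delta^{(d+3)/2}\le C\tau\eta$.

Apply \eqref{e:bath} with $\phi$ the minimum of $|V_i|$ and all $|V_j|,\delta_j$, and sum \eqref{e:split} over inner $i$. The integrand of every $L_k$ is nonnegative, so we obtain
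\begin{equation}\label{e:L}
\sum_{\rm regular}\omega_iL_i\ge\sum_{\rm deep}\omega_i\sum_kG_{i,k}+\gamma\sum_{\rm inner}n_i'^2-C\sum_{\rm regular}\big(\eta^2t_i^2+\tau\eta\hat b_i^2\big),
\end{equation}
where $G_{i,k}$ are the cap integrals of $i$.

\subsection{Completion of the Proof}

Bound $Z_i$ by Lemma~\ref{l:lin} for regular $i$, and insert \eqref{e:S} and \eqref{e:L} into \eqref{e:dec}. We collect the terms of each community.

\emph{Deep communities.} By \eqref{e:Y} and \eqref{e:G},
\[
Y_i+\omega_i\sum_k(G^*-G_{i,k})\le(\omega_i-1)\sigma\sum_k\xi_k-\frac{\gamma\eta}\tau|\xi|^2-\gamma\eta|\vartheta|^2 .
\]
Lemma~\ref{l:cell} also gives $\hat a_i\le\bar n_i'+C|\xi|+o(1)|\vartheta|$, where $\bar n_i'=n_i'+\sum_{j\sim i}n_j'$. Add the error $C\eta\hat a_i\hat b_i+C\eta^2\hat a_i^2$ and use Young's inequality. The total is at most
\[
-\gamma\eta t_i^2+C\tau\eta\hat b_i^2+o(1)\bar n_i'^2 .
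\]

\emph{Other regular communities.} Here $-o(1)\le\xi_k\le\tau$ gives $-\sigma\xi_k\le-\sigma\xi_k^2/\tau+o(\eta)$. So $Y_i\le-\gamma\eta t_i^2+o(\eta)$ by \eqref{e:Y}. The remaining terms of Lemma~\ref{l:lin} are $o(\eta)$, because $G^*=o(\eta)$ and $\hat a_i=o(1)$. Each such community is within two steps of an irregular one. Their number is at most $CN'$, where $N'$ counts the irregular communities.

\emph{Irregular communities.} We use Lemma~\ref{l:crude}. If $t_i\ge\tau$, then $Y_i+Z_i\le-\gamma_\tau\eta/2$. If $\bar n_i\ge\tau$, then $Y_i+Z_i\le o(\eta)$, and half of the first term of \eqref{e:S} supplies $\gamma\tau^2\eta$ for each such $i$. Otherwise $\ell_i\ge\tau\eta$ and $|B_i|\ge1$, so $Y_i+Z_i\le-\tau\eta/2$.

By \eqref{e:b}, $\sum_{\rm regular}\hat b_i^2\le C\sum_{\rm regular}t_i^2+C\sum_in_i^2$. Choose $\tau$ so small that all terms $C\tau\eta\hat b_i^2$ are absorbed. Then choose $\eta_1$ so small that the remaining errors are absorbed. With a new constant $\gamma>0$ we arrive at
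\[
w|\R|-W\ge\gamma\eta\Big(N'+\sum_i(t_i^2+n_i^2)+\sum_{\rm inner}n_i'^2+\Big|\R\setminus\bigcup_iQ_i\Big|\Big).
\]
This proves (a).

If equality holds, all retained communities are regular and $t_i=n_i=n_i'=0$. So the cells $Q_i=H_i=B_i$ tile $\R$, and each audience is a copy of $\alpha^*$. Trimming changed nothing, since any change would have made \eqref{e:dec} strict. For the same reason every producer was playing a best response, which is the topic given by $x^*$ in the community of its tile. In particular the discarded communities have no producers. This proves (b). \qed

\end{document}
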